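# Writing an Oscillatory Associative Memory from Its Two Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory device must let its contents be changed through few external connections. The 1D honeycomb network of Guo et al., a chain of $m$ cycles of identical Kuramoto oscillators, has exponentially many stable phase-locked configurations, but a configuration is selected by initializing every oscillator. In this paper, we ask which memories can be written by modulating only the natural frequencies of the two end oscillators. For cycles with at least six nodes, we show that every $m$-bit pattern can be written while all frequencies stay within an arbitrarily small tolerance $\eta$ of their nominal value. In long chains, one end oscillator suffices to write any pattern on a positive fraction of the cycles. Conversely, for a fixed cycle length and small $\eta$, at most $2^{(1+O(\eta))m+O(1)}$ memories can be written from synchrony within this tolerance. The pentagonal honeycomb, which has the largest storage capacity, is exceptional: at most nine of its $3^m$ memories can be written in this way.

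## I. Introduction

Networks of coupled oscillators are candidates for energy-efficient memory hardware, because they hold information in phase relations that the dynamics restore after a disturbance. A chip can contain many oscillators, but only a few can be wired to the outside. The number of useful memories therefore depends both on how many stable configurations exist and on how many can be reached from the accessible oscillators.

Guo et al. [1] introduced the *1D honeycomb network*, a chain of $m$ cycles with $n_c$ nodes each, and showed that it has exactly $(2\lceil n_c/4\rceil-1)^m$ stable phase-locked configurations. The count is large because the cycles exert no force on one another at a memory, so their winding numbers are independent. It is then natural to wonder whether a signal applied at the ends can change one interior cycle and leave the others intact.

In this paper, we answer this question for inputs that keep the network close to phase locking. For $n_c\ge6$, the ends can write one bit per cycle and essentially no more. For $n_c=5$, they cannot write any interior cycle.

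**Related work.** Exponentially many stable states in networks of attached rings appear in [2]. Basins of attraction for the honeycomb are estimated in [3], where, as in [1], a memory is selected through the initial phases of all oscillators. In [4] the honeycomb is moved between patterns by switching its coupling weights, and these transitions preserve the winding numbers. Feedback stabilization of twisted states is studied in [5]. To our knowledge, changing the winding numbers of the honeycomb from a bounded number of nodes has not been considered.

The closest idea comes from soft robotics. Ben-Haim et al. [6] reach all binary states of a chain of bistable chambers from one inlet, using viscous lag to order the transitions; see also [7]. We borrow this ordering principle. A honeycomb cycle, however, has internal degrees of freedom, has more than two states, and transmits only a bounded flow. As a result, the principle fails for pentagons and needs a different proof for longer cycles. Our proofs also use steering along equilibria [8], Ważewski's principle [9], the configuration space of the mountain-climbing problem [10], and the Kalman–Yakubovich–Popov (KYP) lemma [11].

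**Contributions.** First, for $n_c\ge6$, we prove that two inputs can write at least $2^m$ memories with arbitrarily small frequency deviations, and that one input can write exponentially many in long chains. Next, we prove an upper bound for small deviations whose exponent matches as the tolerance tends to zero. When $n_c\not\equiv1\pmod 4$ and the tolerance is at most a small multiple of $1/m$, we identify the writable memories exactly. Finally, we show that the interior of a synchronized pentagonal honeycomb cannot be written below a tolerance independent of $m$.

**Organization of the paper.** Section II formulates the problem. Section III constructs the inputs. Section IV proves the limitations and compares cycle lengths. Section V concludes, and the Appendix contains the supporting lemmas.

## II. Problem formulation and Background

Let $n_c\ge5$, $\ell=n_c-1$ and $n=m\ell+1$. The 1D honeycomb consists of the path $1,2,\dots,n$ and the chords $((j-1)\ell+1,\,j\ell+1)$ for $j=1,\dots,m$. Chord $j$ closes cycle $j$. We consider only this graph, and not the alternative gluings mentioned in [1]. With its unweighted adjacency matrix $[a_{ij}]$, the controlled dynamics are
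$$
\dot\theta_i=\omega+u_i(t)+\sum_{j=1}^n a_{ij}\sin(\theta_j-\theta_i),\qquad u_i\equiv0\ \text{ for }1<i<n. \tag{1}
$$

Let $p_i=\theta_i-\theta_{i+1}$. Let $p^j\in\mathbb R^\ell$ collect the differences in cycle $j$, and let $\varphi_j=\mathbf 1^\top p^j$ be the difference across its chord. By [1, Theorems III.1 and III.2], the stable phase-locked configurations for $u=0$ are, modulo $2\pi$,
$$
p^j=\frac{2\pi k_j}{n_c}\mathbf 1,\qquad k_j\in\mathbb Z,\quad |k_j|\le\lceil n_c/4\rceil-1,
$$
and each is locally exponentially stable. We identify such a *memory* with its winding vector $k$.

A trajectory is *$\eta$-slow* if $|\dot\theta_i(t)-\omega|\le\eta$ for all $i$ and $t$. A memory $k'$ is *$\eta$-writable from $k$* if some piecewise continuous input, equal to zero after a finite time, produces an $\eta$-slow trajectory that starts at $k$ and converges to $k'$. We denote by $\mathcal W(\eta)$ the set of memories that are $\eta$-writable from the synchronized state $k=0$.

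Define
$$
K=\Big\lfloor\frac{n_c-2}{4}\Big\rfloor,\qquad
\mathcal S=\Big\{k\in\{-K,\dots,K\}^m:\ \max_jk_j-\min_jk_j\le1\Big\}.
$$
Then $|\mathcal S|=2K(2^m-1)+1$. The largest winding number of a memory is $K$, unless $n_c\equiv1\pmod4$, in which case it is $K+1$.

For a path edge $i$ in cycle $j$, define the *flow* $J_i=\sin p_i+\sin\varphi_j$. Set $J_0=u_1$ and $J_n=-u_n$. Then (1) becomes
$$
\dot\theta_i-\omega=J_{i-1}-J_i,\qquad \dot p_i=J_{i-1}-2J_i+J_{i+1}. \tag{2}
$$
For a constant input, $p$ is an equilibrium exactly when $J_i=J_i^*:=u_1-\sigma i$, where $\sigma=(u_1+u_n)/n$. All oscillators then have frequency $\omega+\sigma$.

The *load* $\lambda_j$ is the mean of $J_i^*$ over the path edges of cycle $j$. The loads satisfy
$$
\lambda_i=\lambda_j-\sigma\ell(i-j), \tag{3}
$$
and two inputs allow us to choose $\lambda_j$ and $\sigma$ freely for any one $j$.

For $x\in\mathbb R^\ell$ and $\varphi=\mathbf1^\top x$, define the energy of one cycle by
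$$
g(x;\lambda,\sigma)=-\sum_r\cos x_r-\cos\varphi-\lambda\varphi+\sigma\sum_r\Big(r-\frac{\ell+1}2\Big)x_r ,
$$
and let $G(p)=\sum_jg(p^j;\lambda_j,\sigma)$. Let $L$ be the tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. For a constant input,
$$
\nabla G=J-J^*,\qquad \dot p=-L\nabla G,\qquad \dot G=-\sum_{i=1}^n(\dot\theta_i-\omega-\sigma)^2. \tag{4}
$$

**Remark 1 (Scope of the problem).** By (2), an $\eta$-slow trajectory has $|u_1|,|u_n|\le2+\eta$, independently of $m$. Our results concern reachability. The inputs are designed with knowledge of the full state, and we do not bound the time or precision they require. $\square$

## III. Writing memories from the ends

In this section $n_c\ge6$. Fix an integer $h$ with $-K\le h<K$. We encode a bit by the winding number $h$ or $h+1$. The response of a cycle to a load is governed by
$$
F(\varphi)=\sin\varphi+\sin(\varphi/\ell).
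$$
Lemma A.1 provides an interval $I=[\varphi_-,\varphi_+]$ and positive constants $\sigma_0,c_0,C_0$, all independent of $m$, such that the following hold for $|\sigma|\le\sigma_0$.

**(P1)** In $\Omega=\{x\in[-\frac\pi2,\frac\pi2]^\ell:\mathbf1^\top x\in I\}$, the critical points of $g$ are the points $P_\sigma(\varphi)$ with $F_\sigma(\varphi)=\lambda$. Here $P_\sigma(\varphi)\in(-\frac\pi2,\frac\pi2)^\ell$ and $F_\sigma(\varphi)$ are smooth in $(\varphi,\sigma)$, with $\mathbf1^\top P_\sigma(\varphi)=\varphi$ and $F_0=F$.

**(P2)** The only critical points of $F_\sigma$ in $I$ are a nondegenerate maximum $\alpha_\sigma$ and a nondegenerate minimum $\beta_\sigma>\alpha_\sigma$, and
$$
F_\sigma(\varphi_-)<F_\sigma(\beta_\sigma)<0<F_\sigma(\alpha_\sigma)<F_\sigma(\varphi_+).
$$
We call $\varphi<\alpha_\sigma$ the *lower branch* and $\varphi>\beta_\sigma$ the *upper branch*. At $\lambda=\sigma=0$, they give the states with winding numbers $h$ and $h+1$.

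**(P3)** The Hessian of $g$ at $P_\sigma(\varphi)$ is positive definite on $\mathbf1^\perp$, and its smallest eigenvalue has the sign of $F'_\sigma(\varphi)$. If $F'_\sigma(\varphi)=0$, its kernel is spanned by a positive vector.

**(P4)** If $F_\sigma(\beta_\sigma)<\lambda<F_\sigma(\alpha_\sigma)$, the middle root of $F_\sigma=\lambda$ divides $\Omega$ into a lower and an upper *well*. Let the *excess* $E(x)$ be $g(x)$ minus the minimum of $g$ on the well. Let the *height* of the well be the excess at the middle critical point. Then
$$
|\nabla g|^2\le C_0E\ \text{ on the well},\qquad E\ge\min\{\text{height},c_0\}\ \text{ on its boundary}.
$$
The heights are continuous in $(\lambda,\sigma)$. As $\lambda$ increases, the upper height increases from zero and the lower height decreases to zero.

To change a bit, we carry one cycle over an extremum of $F$ and along the unstable middle branch. We release it only when the energy it can give up is too small to disturb the others.

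**Theorem III.1 (Writing with two oscillators).** *Let $n_c\ge6$, $m\ge1$ and $\eta>0$. Every memory in $\mathcal S$ is $\eta$-writable from every other memory in $\mathcal S$. In particular, $\{0,1\}^m\subseteq\mathcal S\subseteq\mathcal W(\eta)$.*

*Proof.* We implement two moves on $\{h,h+1\}^m$: *raise* the leftmost entry equal to $h$, or *lower* the leftmost entry equal to $h+1$.

Repeating one move at most $j$ times changes entry $j$ without changing any entry to its right. Treating $j=m,\dots,1$ in turn therefore produces any pattern. For example,
$$
000\to100\to110\to111\to011\to001\to101 .
$$
Constant patterns connect consecutive values of $h$, so the two moves suffice.

Choose $b>0$ smaller than $c_0/2$, than $\eta^2/(32C_0)$, and than both heights at $\lambda=\sigma=0$. We describe the raising of cycle $j$. Let $\tau<0$ be the load at which the upper well has height $b$ when $\sigma=0$. Let $\varphi^\dagger$ be the middle root of $F=\tau$.

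*Step 1: reaching the middle branch.* We construct a path of equilibria on which $\varphi_j$ increases from its initial value to $\varphi^\dagger$. Let $\chi(\varphi_j)\in[0,1]$ be smooth, equal to one near $\alpha_0$, and zero at both ends of the path. For small $\sigma_1>0$, set
$$
\sigma=\sigma_1\chi(\varphi_j),\qquad\lambda_j=F_\sigma(\varphi_j).
$$
Place every other cycle on its own branch, at the load given by (3).

We check that this is possible. For small $\sigma_1$, every load satisfies
$$
F_\sigma(\beta_\sigma)<\tau-O(m\sigma_1)\le\lambda_i\le F_\sigma(\alpha_\sigma)+O(m\sigma_1)<F_\sigma(\varphi_+).
$$
This settles the cycles on the upper branch. Any other cycle on the lower branch has $i>j$, so $\lambda_i\le\lambda_j\le F_\sigma(\alpha_\sigma)$. The first inequality is strict if $\sigma>0$, and the second is strict if $\sigma=0$.

Thus the path is smooth, and all blocks of the Hessian $H=\nabla^2G$ other than block $j$ are positive definite. Moreover, $F'_\sigma(\varphi_j)$ vanishes exactly once and changes sign there.

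By (P3) and Lemma A.2(ii), an $\eta$-slow trajectory reaches $p^\dagger\pm\rho v+O(\rho^2)$, for either sign and any small $\rho>0$. Here $p^\dagger$ is the final equilibrium and $v$ is its unstable eigenvector.

*Step 2: release.* Since $v^\top Hv<0$, property (P3) gives $\mathbf1^\top v^j\ne0$. Choose the sign that puts cycle $j$ in the upper well. For small $\rho$, the other cycles remain in their wells and $G<G(p^\dagger)$. Hence the total excess $\mathcal E=\sum_iE_i$ is less than $b$.

Now hold the input constant. All loads equal $\tau$, so every well has height at least $b$. By (4), $\mathcal E$ does not increase. Each cycle therefore stays in a compact subset of the interior of its well, and LaSalle's principle gives convergence to the well minima. By (P4),
$$
\|J-J^*\|_2^2\le C_0\mathcal E,\qquad |\dot\theta_i-\omega-\sigma|\le2\sqrt{C_0\mathcal E}\le\eta/2 . \tag{5}
$$

*Step 3: unloading.* Bring the common load from $\tau$ to zero. The Hessian stays positive definite, so Lemma A.2(i) takes the state arbitrarily close to the new memory. We may then begin another move or switch off the input.

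To lower a cycle, let $\tau>0$ be the load at which the lower well has height $b$. Decrease $\varphi_j$ through $\beta_0$, using $\sigma=-\sigma_1\chi$ with $\chi=1$ near $\beta_0$. The same argument applies with the branches exchanged and the inequalities between loads reversed. $\blacksquare$

With one input, the rest of the chain supplies the opposing load through its drag. The loads are then unequal at release, and some wells are shallower than the energy released. We compensate with a dissipation estimate that is uniform in $m$.

**Theorem III.2 (Writing with one oscillator).** *Let $n_c\ge6$ and $\eta>0$. There are $\varepsilon>0$ and $m_0$, depending only on $n_c$ and $\eta$, such that for $m\ge m_0$ the $2^{\lfloor\varepsilon m\rfloor}$ memories*
$$
k\in\{0,1\}^m,\qquad k_j=0\ \text{ for }j>\varepsilon m,
$$
*are $\eta$-writable from one another with $u_n\equiv0$.*

*Proof.* Take $h=0$, and fix $b,\tau,\varphi^\dagger$ as above for each type of move. It suffices to perform moves at positions $j\le\varepsilon m$. Below, $o(1)$ tends to zero as $\varepsilon\to0$ and $m\to\infty$, uniformly in the pattern.

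The condition $u_n=0$ is equivalent to
$$
\lambda_i=\sigma d_i,\qquad d_i=(m-i)\ell+(\ell+1)/2 .
$$
In Step 1, we now determine $\sigma$ from $\sigma d_j=F_\sigma(\varphi_j)$. For large $m$, the contraction principle gives a smooth solution with $\sigma=O(1/m)$ and $d\sigma/d\varphi_j=O(1/m)$. In particular, $F_\sigma'(\varphi_j)$ still has exactly one zero on the path, and it is simple.

If $i\le\varepsilon m$, then $\lambda_i=\lambda_j+o(1)$. If $i>j$, then $\lambda_i$ is $\lambda_j$ multiplied by a number in $(0,1)$. Together with (P2), these facts keep every other cycle strictly inside its branch:

- When raising, $\tau-o(1)\le\lambda_j\le F_\sigma(\alpha_\sigma)$. Lower cycles have $i>j$, and upper cycles have $i\le\varepsilon m$.
- When lowering, $F_\sigma(\beta_\sigma)\le\lambda_j\le\tau+o(1)$. Upper cycles have $i>j$, and each lower cycle has $i>j$ or $i\le\varepsilon m$.

Thus Step 1 applies.

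At release, every load is within $o(1)$ of the segment joining $0$ and $\tau$. The loads of upper cycles are $\tau+o(1)$. By (P4), all occupied wells have height at least $b-o(1)$.

The target well of cycle $j$ has height $b+o(1)$, and the initial total excess is strictly smaller than that height. Cycle $j$ therefore cannot be the first to leave its well, and (5) remains valid. Taking $\rho$ small, we may assume that initially $E_i<b/3$ for every $i\ne j$.

Suppose that some $E_i$ with $i\neq j$ reaches $2b/3$, and consider the first such time. Since $|\dot E_i|$ is bounded, this cycle has spent a time bounded below in the region $b/3\le E_i\le2b/3$. That region contains no critical point. By compactness, $y=J-J^*$ satisfies $\|y\|_\infty\ge c>0$ during this time, with $c$ independent of $m$ and $\varepsilon$.

Since $y_0=0$, Cauchy–Schwarz and (4) give, for every $q$,
$$
y_q^2=\sum_{r=1}^q(y_r-y_{r-1})(y_r+y_{r-1})\le2\|y\|_2\,(-\dot{\mathcal E})^{1/2}.
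$$
Also $\|y\|_2^2\le2C_0b$ by (5). Thus $\mathcal E$ has already fallen by a constant $\delta>0$ independent of $m$ and $\varepsilon$.

For small $\varepsilon$ and large $m$, the remaining excess, at most $b+o(1)-\delta$, is below the height of every occupied well. So whether or not some $E_i$ reaches $2b/3$, all cycles stay in compact subsets of the interiors of their wells and converge to the minima.

Finally, reduce $\sigma$ to zero. The loads remain in a compact subinterval of $(F(\beta_0),F(\alpha_0))$, so Step 3 applies. $\blacksquare$

## IV. Limits of slow writing

Along a slow trajectory, nearby cycles carry almost the same flow. We show that this ties their winding numbers together. It also prevents an interior cycle from crossing the state of largest flow, which it must do to reach winding number $K+1$.

**Theorem IV.1 (Necessary conditions for slow writing).** *For each $n_c\ge5$ there is $\eta_0>0$, independent of $m$, such that for $0<\eta\le\eta_0$ every $k\in\mathcal W(\eta)$ satisfies:*

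*(C1) $|k_j|\le K$ for $1<j<m$;*

*(C2) $|k_i-k_j|\le1$ whenever $|i-j|\le\eta_0/\eta$ and $|k_i|,|k_j|\le K$.*

*Proof.* If a path edge is neither first nor last in its cycle, then
$$
\dot p_i=\sin p_{i-1}-2\sin p_i+\sin p_{i+1}.
$$
Hence $-2(1+\sin p_i)\le\dot p_i\le2(1-\sin p_i)$. Starting from zero, such a difference stays in $(-\pi/2,\pi/2)$.

Let $\Gamma\subset\mathbb T^\ell$ consist of the points with
$$
x_2=\dots=x_{\ell-1}=\psi\in[-\tfrac\pi2,\tfrac\pi2],\qquad x_1,x_\ell\in\{\psi,\pi-\psi\}.
$$
It is a union of four arcs that meet only at $\psi=\pm\pi/2$. We call $x=\psi\mathbf1$ the *main arc*. A point of $\Gamma$ carries the flow $\sin\psi+\sin\varphi$, where $\varphi=\mathbf1^\top x$.

By (2), $|J_i-J_{i+1}|\le\eta$. Compactness then shows that every cycle stays within a distance of $\Gamma$ that tends to zero with $\eta$, uniformly in $m$.

*Proof of (C2).* Let $\Gamma_2\subset\Gamma\times\Gamma$ be the set of pairs with equal flows. It is compact, and semialgebraic in the sines and cosines of the coordinates. It therefore has finitely many components, each path connected.

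All flows in cycles $i$ and $j$ differ by at most $2\ell\eta_0$. For small $\eta_0$, the pair $(p^i,p^j)$ thus stays near one component of $\Gamma_2$. Consequently, a path in $\Gamma_2$, parametrized by $s\in[0,1]$, joins $(0,0)$ to the final states of these cycles.

Assume $k_i>k_j$, and use primes for cycle $j$. Let $s_0$ be the last parameter with $\psi=\psi'$. For $s>s_0$ we have $\psi>\psi'$, so equality of flows gives $\sin\varphi<\sin\varphi'$. In particular,
$$
\sin\varphi\ne1,\qquad\sin\varphi'\ne-1\qquad(s_0<s\le1).
$$

Follow the path backward from $s=1$. The first cycle starts on the main arc, with $|\ell\psi-2\pi k_i|<\pi/2$. While it stays on that arc, it must satisfy
$$
2\pi k_i-\tfrac{3\pi}2<\ell\psi<2\pi k_i+\tfrac\pi2 .
$$
It cannot leave the arc at $\psi=\pi/2$, because $4k_i+1\le\ell$. It cannot leave at $\psi=-\pi/2$, because $\psi>\psi'$. So the inequalities hold on all of $(s_0,1]$. Symmetrically,
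$$
2\pi k_j-\tfrac\pi2<\ell\psi'<2\pi k_j+\tfrac{3\pi}2 .
$$
Letting $s\downarrow s_0$ gives $k_i-k_j\le3/2$, which proves (C2).

*Proof of (C1).* Only $\ell=4K+4$ needs attention. We first locate the largest flow on $\Gamma$.

Write $z=\pi/2-\psi\in[0,\pi]$. On an arc where $r\in\{0,1,2\}$ end coordinates equal $\pi-\psi$, the flow is
$$
\cos z-\sin((\ell-2r)z).
$$
Choose $z'\in[0,2\pi/\ell)$ with $\ell z'\equiv(\ell-2r)z\pmod{2\pi}$. Then $z'\le z$. The point of the main arc with parameter $z'$ therefore has a strictly larger flow, unless it is the original point.

It remains to maximize $F$ on $(\ell\pi/2-2\pi,\ell\pi/2]$. By the derivative calculation in Lemma A.1, $F$ has one interior local maximum $\alpha$ there, with $F''(\alpha)<0$ and $\sin\alpha>0$. Moreover,
$$
F(\alpha)>F(\ell\pi/2-3\pi/2)>1=F(\ell\pi/2).
$$
Thus $x^*=(\alpha/\ell)\mathbf1$ is the unique point of largest flow on $\Gamma$.

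The states with winding numbers $\pm(K+1)$ lie on the main arc beyond $\pm x^*$. Suppose an interior cycle $j$ converges to one of them. Fix a small $\delta>0$, and then take $\eta_0$ small. Up to a change of sign of all phase differences, there is a time interval $[t_0,t_1]$ on which cycle $j$ stays near the main arc and
$$
|\varphi_j-\alpha|\le\delta,\qquad\varphi_j(t_0)=\alpha-\delta,\qquad\varphi_j(t_1)=\alpha+\delta .
$$

Its two neighbors carry the same flow up to $O(\eta)$. Since the maximum at $x^*$ is unique and nondegenerate, they stay near points of the main arc with $|\ell\psi-\alpha|\le3\delta/2$. All these distances tend to zero with $\eta$.

Apply Lemma A.4 to these three cycles. Since $\gamma_1<\gamma_0/4$, its function $V$ satisfies
$$
V(t_0)\le-\frac{\gamma_0\delta}{4\ell}+O(\delta^2)+o(1),\qquad
V(t_1)\ge\frac{\gamma_0\delta}{4\ell}-O(\delta^2)-o(1),
$$
where $o(1)\to0$ as $\eta\to0$. Hence $V(t_0)<0<V(t_1)$. But $\dot V\le CV^2$ on $[t_0,t_1]$, so a negative $V$ cannot reach zero. This contradiction proves (C1). $\blacksquare$

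**Theorem IV.2 (Writable capacity).** *Let $0<\eta\le\eta_0$.*

1. *If $n_c\ge6$, then $2^m\le|\mathcal W(\eta)|\le2^m\,n_c^{\,3+\eta m/\eta_0}$.*
2. *If $n_c\not\equiv1\pmod4$ and $\eta\le\eta_0/m$, then $\mathcal W(\eta)=\mathcal S$.*
3. *If $n_c=5$, then $|\mathcal W(\eta)|\le9$ for every $m$.*

*Proof.* The lower bounds follow from Theorem III.1. Divide the interior cycles into at most $1+\eta m/\eta_0$ blocks, each with at most $\lfloor\eta_0/\eta\rfloor+1$ consecutive cycles. By (C1) and (C2), a block of $r$ cycles has at most $n_c2^r$ possible patterns. Each end cycle has at most $n_c$ states. This proves the first claim.

In the second claim, all memories satisfy $|k_j|\le K$ and (C2) applies to every pair. In the third, $K=0$, so only the two end cycles can be nonzero. $\blacksquare$

| $n_c$ | Stored memories | Writable memories |
|---|---|---|
| $5$ | $3^m$ | at most $9$ |
| $6,7,8$ | $3^m$ | $2^{m+1}-1$ |
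| $9$ | $5^m$ | $\Theta(2^m)$ |
| $10,11,12$ | $5^m$ | $2^{m+2}-3$ |

*Table I. Memories writable from synchrony with two inputs, for $\eta\le\eta_0/m$.*

As Table I illustrates, slow writing changes the best choice of cycle. Pentagons store the most information per oscillator, whereas hexagons allow the most to be written, asymptotically one bit for every five oscillators.

## V. Conclusions and future work

We studied which memories of the 1D honeycomb can be written from its ends. For $n_c\ge6$, two oscillators write one bit per cycle, and in long chains one oscillator writes a number of bits proportional to the length. In the limit of small frequency deviations, one bit per cycle is optimal. The interior of a synchronized pentagonal chain cannot be written at all with small deviations.

Our upper bounds do not cover inputs that drive the network far from phase locking, and whether such inputs can write every memory remains open. Other open problems are the time and precision needed for writing, and the effect of gluing the cycles differently.

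## Appendix

**Lemma A.1.** *For $n_c\ge6$ and $-K\le h<K$, properties (P1)–(P4) hold.*

*Proof.* The interval $I_0=[2\pi h-\pi/2,\,2\pi h+5\pi/2]$ lies in $[-\ell\pi/2,\ell\pi/2]$. In its interior,
$$
F'(\varphi)=\cos\varphi+\ell^{-1}\cos(\varphi/\ell)
$$
is positive where $\cos\varphi\ge0$ and negative where $\cos\varphi<-1/\ell$. On the two remaining intervals, $F''$ has the sign of $-\sin\varphi$. Thus $F$ has one nondegenerate maximum $\alpha_0$ followed by one nondegenerate minimum $\beta_0$.

The states with winding numbers $h$ and $h+1$ are zeros of $F$ within $\pi/2$ of $2\pi h$ and $2\pi(h+1)$. Hence $F(\beta_0)<0<F(\alpha_0)$.

At the two ends of $I_0$, $\sin\varphi$ equals $-1$ and $1$, while $\sin(\varphi/\ell)$ is increasing on $I_0$. The end values of $F$ are therefore below $F(\beta_0)$ and above $F(\alpha_0)$, respectively. Shrinking $I_0$ slightly gives $I$, and (P2) holds for $\sigma=0$.

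On each slice $\mathbf1^\top x=\varphi$ of $\Omega$, the function $g$ is strictly convex. For $\sigma=0$ its minimum is the nondegenerate interior point $(\varphi/\ell)\mathbf1$. The implicit function theorem continues this minimum to $P_\sigma(\varphi)$, independently of $\lambda$. Define $F_\sigma$ by
$$
\nabla g(P_\sigma(\varphi))=(F_\sigma(\varphi)-\lambda)\mathbf1 .
$$
This proves (P1), and (P2) persists for small $\sigma$.

The Hessian $H=\operatorname{diag}(\cos x_r)+\cos\varphi\,\mathbf1\mathbf1^\top$ at $P_\sigma(\varphi)$ is positive definite on $\mathbf1^\perp$. Differentiation gives $HP_\sigma'=F_\sigma'\mathbf1$ and $\mathbf1^\top P'_\sigma=1$. So $P_\sigma'$ is $H$-orthogonal to $\mathbf1^\perp$, and $P_\sigma'^\top HP_\sigma'=F'_\sigma$. If $F'_\sigma=0$, the entries of $P'_\sigma$ are $-\cos\varphi/\cos x_r$. They have a common sign and sum to one. This proves (P3).

Finally, compactness gives
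$$
g(x)-g(P_\sigma(\varphi))\ge c|x-P_\sigma(\varphi)|^2\quad\text{on }\Omega.
$$
The derivative of $g(P_\sigma(\varphi))$ in $\varphi$ is $F_\sigma-\lambda$. This function is uniformly Lipschitz, vanishes at the minimum of a well, and has constant sign on each side of that minimum within the well. Integrating it yields
$$
E(x)\ge c|x-P_\sigma(\varphi)|^2+c\,(F_\sigma(\varphi)-\lambda)^2
$$
with a uniform $c>0$. Both inequalities of (P4) follow. Each height is the area between $F_\sigma$ and $\lambda$ over two consecutive roots, which gives the remaining assertions. $\blacksquare$

**Lemma A.2.** *Let $(p(s),u(s))$, $0\le s\le1$, be a smooth path of equilibria of (2) with $|\sigma(s)|<\eta$ and Hessians $H(s)$. The following hold for all initial states sufficiently close to $p(0)$.*

*(i) If $H(s)\succ0$ for all $s$, an $\eta$-slow trajectory reaches any prescribed neighborhood of $p(1)$.*

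*(ii) Let $0<s_0<1$. Suppose that $H(s)\succ0$ for $s<s_0$, that $\ker H(s_0)$ is spanned by a nonzero nonnegative vector, and that for $s>s_0$ the matrix $H(s)$ is nonsingular with exactly one negative eigenvalue. Let $v$ be an unstable eigenvector of $-LH(1)$. For either sign and all small $\rho>0$, an $\eta$-slow trajectory reaches $p(1)\pm\rho v+O(\rho^2)$.*

*If $u_n(s)\equiv0$, these trajectories can be chosen with $u_n(t)\equiv0$.*

*Proof.* The Jacobian $A(s)=-LH(s)$ is self-adjoint for $\langle x,y\rangle=x^\top L^{-1}y$, and has the inertia of $-H(s)$. We use this inner product throughout. The input $u_1$ acts along the first coordinate vector $\mathbf e_1$.

In case (ii), the largest eigenvalue $\mu(s)$ is simple for $s\ge s_0$. Let $v(s)$ be a smooth unit eigenvector with $v(s_0)\ge0$. All entries of $L^{-1}$ are positive, so $\langle v(s),\mathbf e_1\rangle>0$ on some interval $[s_0,s_1]$ with $s_1>s_0$. By the Hautus test, $(A(s),\mathbf e_1)$ is stabilizable for $s\le s_1$. In case (i) this holds with $s_1=1$.

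Near each $\bar s\le s_1$, one feedback gain and one quadratic Lyapunov function work for all equilibria of the path. For $s,s'$ close to $\bar s$, feedback about $p(s')$ therefore takes a neighborhood of $p(s)$ arbitrarily close to $p(s')$. The state and input remain near their values at $\bar s$, so the trajectory is $\eta$-slow. Finitely many such steps reach any neighborhood of $p(s_1)$. This proves (i).

For (ii), write $p-p(s)=\xi v(s)+\zeta$ with $\langle\zeta,v(s)\rangle=0$. Start within $\rho^2$ of $p(s_1)$ and add a constant $\kappa=O(\rho)$ to $u_1(s_1)$ for unit time. The resulting displacement is $\kappa w+O(\rho^2)$, where
$$
w=\int_0^1e^{tA(s_1)}\mathbf e_1\,dt,\qquad\langle w,v(s_1)\rangle>0 .
$$
Hence, for a constant $\Lambda$, a closed interval of values of $\kappa$ produces a curve in the box $|\xi|\le\rho$, $|\zeta|\le\Lambda\rho$ that joins the faces $\xi=\pm\rho$.

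Next apply $u(s)$, increasing $s$ at speed $\rho^2$ and stopping at $s=1$. In the box the trajectory is $\eta$-slow for small $\rho$, and
$$
\dot\xi=\mu(s)\xi+O(\rho^2),\qquad\tfrac{d}{dt}|\zeta|\le-c|\zeta|+O(\rho^2),\qquad\mu(s)\ge c>0 .
$$
So trajectories leave only through $\xi=\pm\rho$, and they cross these faces transversally.

The two sets of $\kappa$ that lead to these exits are disjoint, nonempty and relatively open. Each has a boundary point belonging to neither set, whose trajectory never leaves the box. Exit times are therefore unbounded on each set. At a sufficiently late exit, $s=1$ and $|\zeta|=O(\rho^2)$. $\blacksquare$

The next lemma is the strict KYP lemma. We include the separation argument, following [11], because we need a form that allows imaginary eigenvalues.

**Lemma A.3.** *Let $W$ be a quadratic form on a finite-dimensional real space, and let $\Pi,M$ be linear maps from that space to $\mathbb R^d$. Suppose the Hermitian extension of $W$ is negative at every nonzero complex $x$ such that $\Pi x=0$ or $Mx=\mathrm i\nu\Pi x$ for some $\nu\in\mathbb R$. Then $W(x)+2(\Pi x)^\top SMx$ is negative definite for some symmetric $S$.*

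*Proof.* Otherwise, separation from the cone of negative definite matrices gives $Z=XX^\top\ne0$ with
$$
\operatorname{tr}(WZ)\ge0,\qquad MZ\Pi^\top+\Pi ZM^\top=0 .
$$
The second identity implies $(\Pi+M)X=(\Pi-M)XO$ for some orthogonal matrix $O$.

Let $o_r$ be an orthonormal complex eigenbasis of $O$, with eigenvalues $e^{\mathrm i\vartheta_r}$. The vectors $x_r=Xo_r$ satisfy $(1+e^{\mathrm i\vartheta_r})Mx_r=(e^{\mathrm i\vartheta_r}-1)\Pi x_r$. The hypothesis thus applies to each nonzero $x_r$. Hence $\operatorname{tr}(WZ)=\sum_rW(x_r)<0$, a contradiction. $\blacksquare$

**Lemma A.4.** *Let $\alpha\in(0,\ell\pi/2)$ satisfy $F'(\alpha)=0$ and $\sin\alpha>0$. For three consecutive cycles, let $x=(x^-,x^0,x^+)\in\mathbb R^{3\ell}$ be the deviations of their path differences from $\alpha/\ell$, modulo $2\pi$. There are a linear form $Y$, a quadratic form $q$ and a constant $C$ such that $V=Y+q$ satisfies*
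$$
\dot V\le CV^2
$$
*along (1), for every input, whenever $|x|$ is small. These objects and the smallness condition do not depend on $m$. If the blocks of $x$ are $y_-\mathbf1,y_0\mathbf1,y_+\mathbf1$, then*
$$
Y=\gamma_0y_0+\gamma_1(y_-+y_+),\qquad0<\gamma_1<\gamma_0/4 .
$$

*Proof.* Number the path edges $1,\dots,3\ell$. Let $w_i=-2$ on the middle cycle and $w_i=1$ on the others. Put
$$
c_i=\sum_{r<i}(i-r)w_r,\qquad Y=\sum_ic_ix_i .
$$
The second difference of $c$ is $w$, and $c$ vanishes at the indices $0,1,3\ell,3\ell+1$. Its block sums are $\gamma_1=(\ell^3-\ell)/6$ and $\gamma_0=(2\ell^3+\ell)/3$, which proves the last assertion.

Summation by parts in (2) gives $\dot Y=\sum_iw_iJ_i$. Since $F'(\alpha)=0$, the sum of the flows over a cycle has no linear term in $x$. Therefore
$$
\dot Y=W(x)+O(|x|^3),\qquad W(x)=2Q(x^0)-Q(x^-)-Q(x^+),
$$
where
$$
Q(z)=\tfrac12\sin(\alpha/\ell)\,|z|^2+\tfrac\ell2\sin\alpha\,|\mathbf1^\top z|^2
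$$
is positive definite.

The linearized flow is $\widehat J_i=\cos(\alpha/\ell)(x_i-\bar x)$, where $\bar x$ is the mean of the block containing $i$. Define
$$
\Pi x=(x_i)_{i=2}^{3\ell-1},\qquad Mx=(\widehat J_{i-1}-2\widehat J_i+\widehat J_{i+1})_{i=2}^{3\ell-1}.
$$
Then $\frac{d}{dt}\Pi x=Mx+O(|x|^2)$, whatever the input and the state of the other cycles. We verify the hypothesis of Lemma A.3 on the hyperplane $Y=0$.

*Case $\Pi x=0$.* Here $x^0=0$, so $W(x)<0$ for $x\ne0$.

*Case $Mx=0$.* The sequence $\widehat J$ is affine and has zero mean on each block, so it vanishes. Each block of $x$ is then constant. The condition $Y=0$ gives $|y_0|\le(|y_-|+|y_+|)/4$, and hence $W(x)<0$ for $x\ne0$.

*Case $Mx=\mathrm i\nu\Pi x$ with $\nu\ne0$.* Define node amplitudes by
$$
\mathrm i\nu z_i=\widehat J_{i-1}-\widehat J_i\qquad(2\le i\le3\ell), \tag{6}
$$
and choose $z_1,z_{3\ell+1}$ so that $x_i=z_i-z_{i+1}$ for all $i$.

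On the $\ell+1$ nodes of one cycle, let $R\succeq0$ be the matrix of the form $\cos(\alpha/\ell)\sum_i|x_i-\bar x|^2$, and set
$$
N=R+\mathrm i\nu\operatorname{diag}(\tfrac12,1,\dots,1,\tfrac12).
$$
Equation (6) says that $Nz$ vanishes at the inner nodes of each cycle, and that its two values at a shared node sum to zero.

The inner block of $N$ is invertible, because its imaginary part is definite. The two end amplitudes therefore determine a cycle's amplitudes linearly. By reflection symmetry, the map from these end amplitudes to the end entries of $Nz$ has the form
$$
\begin{pmatrix}D&-T\\-T&D\end{pmatrix}.
$$
For end amplitudes $(1,\pm1)$ we obtain $2(D\mp T)=z^*Nz$. Thus $D-T$ and $D+T$ have nonnegative real parts, and nonzero imaginary parts with the sign of $\nu$. It follows that
$$
|D|^2-|T|^2=\operatorname{Re}\big((D-T)\overline{(D+T)}\big)>0 .
$$

Let $Z_0,\dots,Z_3$ be the amplitudes at the successive ends of the three cycles. The equations at the shared nodes are
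$$
2DZ_1=T(Z_0+Z_2),\qquad2DZ_2=T(Z_1+Z_3).
$$
By linearity, $x^0=\frac{T}{2D}(x^-+x^+)$. Hence
$$
2Q(x^0)\le|T/D|^2\big(Q(x^-)+Q(x^+)\big),
$$
and again $W(x)<0$ for $x\ne0$.

Take $S$ from Lemma A.3 and set $q=(\Pi x)^\top S\,\Pi x$. The quadratic part of $\dot V$ is negative definite on $Y=0$, so
$$
\dot V\le-c|x|^2+C'Y^2+O(|x|^3)
$$
for some $c,C'>0$. Since $Y^2\le2V^2+O(|x|^4)$, we obtain $\dot V\le2C'V^2$ for small $|x|$. $\blacksquare$
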